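# Linearising Geodesic Convexity on Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many Euclidean dimensions are needed to turn all geodesic halfspaces of a graph into linear halfspaces. We prove that every connected graph $G$ with positive edge weights can be embedded in dimension $3\operatorname{mmw}(G)-1\le 3\operatorname{tw}(G)+2$ such that any number of geodesically convex sets share a vertex exactly if the Euclidean convex hulls of their images share a point. Here $\operatorname{mmw}$ is the maximum matching width and $\operatorname{tw}$ is the treewidth. In particular, any two disjoint convex sets become linearly separable. The bound is attained for every value of the maximum matching width.

Conversely, some unweighted planar graphs on $n$ vertices need dimension $\Omega(n^{1/6})$ for their halfspaces alone, although their Radon number is bounded. It follows that a family of connected graphs can be linearised in bounded dimension under all edge weights if and only if it has bounded treewidth.

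## 1 Introduction

We investigate when learning a convex halfspace on a graph is linear classification in disguise. Thiessen and Gärtner [2021] studied the query complexity of geodesic halfspaces and bounded their VC dimension by $2\operatorname{tw}(G)+1$. They also showed that graph convexity differs from Euclidean convexity: not even a tree with three leaves can be placed in any $\mathbb R^m$ with its convex hulls preserved.

A linear learner needs less than preserved hulls. It only needs vertex sets that are separated in the graph to remain separated after the embedding. This leads to our question.

*What is the smallest dimension of a vertex embedding, chosen before any label is seen, in which every geodesic halfspace is cut off by a hyperplane?*

The Radon number is the obvious candidate, since it bounds the VC dimension and equals $m+2$ in $\mathbb R^m$. We show that it is not enough. Over all edge weights, the deciding parameter is the treewidth. Our contributions, all for connected graphs with positive edge weights, are the following.

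1. We give an embedding of dimension $3\operatorname{mmw}(G)-1\le3\operatorname{tw}(G)+2$, independent of the number of vertices, the diameter and the weights. It preserves the whole intersection pattern of the convex sets (Theorem 6). Cliques attain the first bound (Proposition 8).
2. We construct unweighted planar partial cubes on $n$ vertices whose halfspaces need dimension $\Omega(n^{1/6})$ (Theorem 10).
3. For every graph, the dimension needed under the worst edge weights lies between $\Omega(\operatorname{tw}(G)^{1/55})$ and $3\operatorname{tw}(G)+2$ (Theorem 12).
4. For an unweighted graph with a given decomposition, the embedding can be computed in expected polynomial time (Proposition 13).

## 2 Convexity and embeddings

Graphs $G=(V,E)$ are finite, simple, connected and undirected, with $n\ge3$ vertices and edge weights $w>0$. Unweighted means $w\equiv1$. Let $d$ be the shortest path distance and set
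$$I(x,y)=\{v\mid d(x,v)+d(v,y)=d(x,y)\},\qquad I(X)=\bigcup_{x,y\in X}I(x,y)\supseteq X .$$
A set $C$ is *convex* if $I(C)=C$, and a *halfspace* if $V\setminus C$ is convex as well. The *Radon number* $r(G)$ is the smallest $r$ such that any $r$ vertices can be split into two parts whose convex hulls in $G$ intersect. We reserve $\operatorname{conv}$ for the Euclidean convex hull.

**Definition 1.** A map $\varphi:V\to\mathbb R^m$ is *separating* if for every halfspace $H$ some affine function is positive on $\varphi(H)$ and negative on $\varphi(V\setminus H)$. It is *faithful* if for all $q\geq 1$ and all $X_1,\dots,X_q\subseteq V$,
$$\bigcap_{i=1}^q\operatorname{conv}\varphi(X_i)\ne\emptyset\quad\Longrightarrow\quad\bigcap_{i=1}^q I(X_i)\neq\emptyset .$$
We write $\operatorname{sdim}(G)$ and $\operatorname{fdim}(G)$ for the smallest $m$ that admits a separating map and a faithful map, respectively.

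**Fact.** *Let $\varphi$ be faithful.*

1. *Convex sets $C_1,\dots,C_q$ share a vertex if and only if the polytopes $\operatorname{conv}\varphi(C_i)$ share a point.*
2. *The images of two disjoint convex sets are strictly separated by an affine function. Hence $\varphi$ is injective and separating, and $\operatorname{sdim}(G)\le\operatorname{fdim}(G)$.*
3. *There is a decoder $\rho:\operatorname{conv}\varphi(V)\to V$ with $\rho(\operatorname{conv}\varphi(X))\subseteq I(X)$ for all $X\subseteq V$.*

*Proof.* The first claim follows from $I(C_i)=C_i$. The second follows because disjoint polytopes can be strictly separated. For the third, apply faithfulness to the family of all $X$ with $p\in\operatorname{conv}\varphi(X)$, and let $\rho(p)$ be a vertex common to the sets $I(X)$. ∎

A *decomposition* of $G$ is a tree $T$ with leaf set $V$ whose inner nodes have degree three. Deleting an edge of $T$ splits $V$ into two *sides* $L$ and $R$, which form a *cut* of $T$. The *three sides at* an inner node $t$ are the leaf sets of the three branches at $t$.

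Let $\nu(L)=\nu(R)$ be the size of a maximum matching among the edges of $G$ between $L$ and $R$. The *width* of $T$ is the largest $\nu(L)$ over its sides, and the *maximum matching width* $\operatorname{mmw}(G)$ is the smallest width of a decomposition. Vatshelle [2012] introduced this parameter and proved
$$\operatorname{mmw}(G)\le\operatorname{tw}(G)+1\le3\operatorname{mmw}(G).\tag{1}$$

We write $A[L,R]$ for the submatrix of $A$ with rows $L$ and columns $R$, and $\mathbf 1_L$ for the indicator function of $L$.

## 3 Bounds on the embedding dimension

### 3.1 Upper bound

Fix a decomposition $T$ of width $k$. Using a graph kernel, we attach a space of functions of dimension at most $3k$ to each inner node. We show that each empty intersection is witnessed within one of these spaces. We then merge all spaces into one without increasing the dimension.

Let $Z$ be a symmetric $V\times V$ matrix that is positive on edges, zero elsewhere, and has row sums at most $1/2$. The *mass* of a walk is the product of the entries of $Z$ along it. The kernel
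$$K=(\mathrm{Id}-Z)^{-1}=\sum_{j\ge0}Z^j$$
has as its entry $K(x,y)>0$ the total mass of all $x$-$y$-walks. An $x$-$y$-walk is a *detour* if its length under $w$ exceeds $d(x,y)$. Let $D(x,y)$ be the total mass of these detours.

**Lemma 2.** *The matrix $Z$ can be chosen such that*

- (K1) *$D(x,y)<K(x,y)/n$ for all $x,y\in V$, and*
- (K2) *$\operatorname{rank}K[L,R]=\nu(L)$ for every cut $(L,R)$ of $T$.*

*Proof.* On each edge $e$ we use the entry $c_ez^{w(e)}$, with $c_e\in[1,2]$ and $0<z\le z_0$. Here $z_0<1$ is fixed such that $z_0^{w(e)}\le1/(4n)$ for all $e$. The row sums are then at most $1/2$, so the walks starting at any one vertex have total mass at most $2$.

Only finitely many walks have length below a given bound. Hence there is a $\gamma>0$ such that, for all $x$ and $y$, every $x$-$y$-detour has length at least $d(x,y)+\gamma$. Passing from $z_0$ to $z$ multiplies the mass of a walk of length $l$ by $(z/z_0)^l$. Therefore
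$$D(x,y)\le2(z/z_0)^{d(x,y)+\gamma},\qquad K(x,y)\ge z^{d(x,y)} .$$
So (K1) holds for every choice of the $c_e$ once $z$ is so small that
$$2nz^\gamma<z_0^{\,d(x,y)+\gamma}\quad\text{for all }x,y.\tag{2}$$

For (K2), the $(L,R)$ block of the identity $(\mathrm{Id}-Z)K=\mathrm{Id}$ reads
$$(\mathrm{Id}-Z[L,L])\,K[L,R]=Z[L,R]\,K[R,R].$$
The matrix $\mathrm{Id}-Z[L,L]$ is strictly diagonally dominant and thus invertible. By Jacobi's identity, $\det K[R,R]=\det(\mathrm{Id}-Z[L,L])/\det(\mathrm{Id}-Z)\ne0$. Hence $K[L,R]$ and $Z[L,R]$ have the same rank.

A non-zero minor of $Z[L,R]$ requires a perfect matching between its rows and columns, so this rank is at most $\nu(L)$. The minor on the vertices of a maximum matching is a non-zero polynomial in the $c_e$, because different non-zero entries of $Z[L,R]$ contain different variables. We choose the $c_e$ outside the zero sets of these finitely many polynomials. ∎

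For a side $L$, define the space of functions
$$F_L=\operatorname{span}\{\mathbf 1_L\cdot K(\cdot,y)\mid y\notin L\}\subseteq\mathbb R^V .$$
It has dimension $\nu(L)\le k$ and contains a function that is positive on all of $L$. Directly from the definition,
$$\mathbf 1_{L'}\cdot f\in F_{L'}\qquad\text{for all sides }L'\subseteq L\text{ and all }f\in F_L.\tag{3}$$
For an inner node $t$ with sides $L_1,L_2,L_3$, let
$$F_t=F_{L_1}\oplus F_{L_2}\oplus F_{L_3}.$$
This space has dimension at most $3k$ and contains a function that is positive on all of $V$.

Given sets $X_1,\dots,X_q$, a *certificate on* $W\subseteq V$ is a tuple of functions $f_1,\dots,f_q\in\mathbb R^V$ with
$$\sum_i f_i=0\qquad\text{and}\qquad f_i>0\text{ on }X_i\cap W\text{ for every }i.$$
A side $L$ is *certified* if there is a certificate on $L$ with all $f_i\in F_L$. The next lemma is the step that uses shortest paths.

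**Lemma 3.** *If $\bigcap_iI(X_i)=\emptyset$, then at least one side of every cut $(L,R)$ of $T$ is certified.*

*Proof.* Assume that neither side is certified. Gordan's theorem states that finitely many linear forms on a real vector space either are simultaneously positive somewhere, or have a non-trivial non-negative combination equal to zero. We apply it to the forms $f_i(x)$, for $x\in X_i\cap L$, on the space $\{(f_i)\in F_L^q\mid\sum_if_i=0\}$.

This gives non-negative vectors $\alpha_i\in\mathbb R^L$, supported on $X_i\cap L$ and not all zero, such that $\sum_i\alpha_i^\top f_i|_L=0$ on this space. Taking $f_i=f$, $f_j=-f$ and all other functions zero shows that $\alpha_i^\top f|_L=\alpha_j^\top f|_L$ for all $f\in F_L$. In other words, $\alpha_i^\top K[L,R]$ does not depend on $i$. Since $K$ is positive, every $\alpha_i$ is non-zero.

The same argument for $R$ and the symmetry of $K$ give non-zero, non-negative vectors $\beta_i\in\mathbb R^R$, supported on $X_i\cap R$, such that $K[L,R]\beta_i$ does not depend on $i$.

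By Kőnig's theorem, some set $S$ of $\nu(L)$ vertices meets every edge between $L$ and $R$. Every walk from $L$ to $R$ visits $S$. Splitting it at its first visit yields
$$K[L,R]=U\,K[S,R],$$
where $U(x,s)$ is the mass of the $x$-$s$-walks that are in $S$ only at their last position. This includes the trivial walk if $x=s$.

By (K2), the product has rank $|S|$. So $U$ has independent columns and $K[S,R]$ has independent rows. Consequently, neither of the vectors
$$p=U^\top\alpha_i\qquad\text{and}\qquad p'=K[S,R]\,\beta_i$$
depends on $i$. Let $M=p^\top p'=\alpha_i^\top K[L,R]\beta_i>0$, and choose $s\in S$ with $p_sp'_s\ge M/n$.

By assumption, $s\notin I(X_i)$ for some $i$. For $x\in X_i\cap L$ and $y\in X_i\cap R$, every $x$-$y$-walk through $s$ is then a detour. Thus $U(x,s)K(s,y)\le D(x,y)<K(x,y)/n$ by (K1), and
$$p_sp'_s=\sum_{x,y}\alpha_i(x)\,U(x,s)K(s,y)\,\beta_i(y)<\frac1n\,\alpha_i^\top K[L,R]\beta_i=\frac Mn .$$
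This contradicts the choice of $s$. ∎

**Lemma 4.** *If $\bigcap_iI(X_i)=\emptyset$, then for some inner node $t$ there is a certificate on $V$ with all $f_i\in F_t$.*

*Proof.* Every side $\{x\}$ is certified. Indeed, $F_{\{x\}}$ contains all functions supported on $x$, and $x\notin X_j$ for some $j$. So we can take $f_i(x)=1$ for $i\ne j$ and $f_j(x)=1-q$.

Orient each edge at a leaf away from that leaf. Using Lemma 3, orient every other edge of $T$ away from a certified side. Some node $t$ has no outgoing edge. It is an inner node, and its three sides are certified. The three certificates have disjoint supports, so their sum is a certificate on $V$. ∎

The node $t$ depends on the sets $X_i$. We therefore need one embedding that reproduces the signs of the functions in every $F_t$. Let $t_x$ be the neighbour of the leaf $x$ in $T$, and let $j(t,x)$ be the number of edges between $t$ and $t_x$.

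**Lemma 5.** *There are vectors $\psi(x)\in\mathbb R^{3k}$ for $x\in V$ and linear maps $\Lambda_t:F_t\to\mathbb R^{3k}$ for the inner nodes $t$, all depending on a parameter $\tau>0$, with the following property. For all $t$, $f\in F_t$ and $x\in V$, the expression*
$$\tau^{j(t,x)}\langle\Lambda_tf,\psi(x)\rangle$$
*is a polynomial in $\tau$ of degree at most $2n$ with constant term $f(x)$.*

*Proof.* Pad each space to dimension $3k$ by setting $E_t=F_t\oplus\mathbb R^{3k-\dim F_t}$. For $e\in E_t$, let $\bar e\in F_t$ be its first component, which is a function on $V$.

Consider adjacent inner nodes $t,t'$ with cut $(L,R)$, where $L$ lies on the side of $t$. The sides at $t$ are $R$ and two sets $L_1,L_2$ that partition $L$. By (3), we have $F_L\subseteq F_{L_1}\oplus F_{L_2}$. Let $N$ be a linear complement of $F_L$ in $F_{L_1}\oplus F_{L_2}\oplus\mathbb R^{3k-\dim F_t}$. Define $N'$ at $t'$ in the same way, with $L$ and $R$ exchanged. Then
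$$E_t=F_L\oplus N\oplus F_R,\qquad E_{t'}=F_L\oplus N'\oplus F_R .$$
The function $\bar u$ vanishes on $R$ if $u\in N$, and on $L$ if $u\in N'$.

The spaces $N$ and $N'$ have equal dimension. Fix an isomorphism $\iota:N\to N'$ and define two mutually inverse maps
$$\begin{aligned}
g_{t\to t'}(f_L+u+f_R)&=\tau f_L+\iota u+\tau^{-1}f_R,\\
g_{t'\to t}(f_L+u'+f_R)&=\tau^{-1}f_L+\iota^{-1}u'+\tau f_R .
\end{aligned}\tag{4}$$
The map $\tau g_{t\to t'}$ is a polynomial of degree two in $\tau$. Its constant term sends $e$ to $\mathbf 1_R\cdot\bar e$. Likewise, the constant term of $\tau g_{t'\to t}$ sends $e$ to $\mathbf 1_L\cdot\bar e$. In both directions, the constant term keeps the function on the side we move towards and sets it to zero on the other side.

For arbitrary inner nodes, define $g_{t\to t'}$ by composing the maps (4) along the path from $t$ to $t'$. As $T$ is a tree and opposite steps cancel, we have $g_{t'\to t''}\circ g_{t\to t'}=g_{t\to t''}$.

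Fix an inner node $o$ and identify $E_o$ with $\mathbb R^{3k}$. Set $\Lambda_tf=g_{t\to o}f$, and define $\psi(x)$ by
$$\langle e,\psi(x)\rangle=\overline{g_{o\to t_x}e}\,(x)\qquad\text{for all }e\in E_o.\tag{5}$$
Then $\langle\Lambda_tf,\psi(x)\rangle=\overline{g_{t\to t_x}f}\,(x)$. After multiplication by $\tau^{j(t,x)}$, this is a polynomial of degree at most $2j(t,x)\le2n$. Every step from $t$ to $t_x$ moves towards a side containing $x$, so the constant term is $f(x)$. ∎

**Theorem 6.** *For every weighted graph $G$,*
$$\operatorname{sdim}(G)\le\operatorname{fdim}(G)\le3\operatorname{mmw}(G)-1\le3\operatorname{tw}(G)+2 .$$

*Proof.* The outer inequalities are the Fact and (1). Let $T$ have width $k=\operatorname{mmw}(G)$.

Up to repeated members, there are finitely many families $X_1,\dots,X_q$ with $\bigcap_iI(X_i)=\emptyset$. For each of them, fix a node and a certificate by Lemma 4. Also fix a positive function $f^+\in F_o$. By Lemma 5, one sufficiently small $\tau$ ensures
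$$f(x)>0\ \Longrightarrow\ \langle\Lambda_tf,\psi(x)\rangle>0$$
for all $x$ and all of these finitely many pairs $(t,f)$.

With $\theta^+=\Lambda_of^+$, define
$$\varphi(x)=\psi(x)/\langle\theta^+,\psi(x)\rangle .$$
The denominators are positive. All points $\varphi(x)$ lie in the affine hyperplane $\langle\theta^+,\cdot\rangle=1$, which we identify with $\mathbb R^{3k-1}$.

Now let $\bigcap_iI(X_i)=\emptyset$, with the fixed certificate $f_1,\dots,f_q\in F_t$. The vectors $\theta_i=\Lambda_tf_i$ sum to zero, and $\langle\theta_i,\cdot\rangle$ is positive on $\operatorname{conv}\varphi(X_i)$. A point $p$ in all of these hulls would give $0=\sum_i\langle\theta_i,p\rangle>0$. Hence $\varphi$ is faithful. ∎

By the Fact, every theorem about intersection patterns of convex sets in $\mathbb R^{3k-1}$ now applies to the convex sets of $G$ with the same constants. This includes the colourful and fractional Helly theorems. Partition theorems transfer as well.

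**Corollary 7.** *For every weighted graph $G$ and $q\ge2$, any set of $3(q-1)\operatorname{mmw}(G)+1$ vertices has a partition $X_1,\dots,X_q$ with $\bigcap_iI(X_i)\ne\emptyset$. In particular, $r(G)\le3\operatorname{mmw}(G)+1$.*

*Proof.* Tverberg [1966] showed that any $(q-1)(m+1)+1$ points of $\mathbb R^m$ can be partitioned into $q$ parts whose convex hulls share a point. Apply this to the embedding of Theorem 6. ∎

### 3.2 Lower bounds

As a function of the maximum matching width, Theorem 6 cannot be improved, even if only halfspaces have to be separated.

**Proposition 8.** *For every $k\ge1$, the unweighted clique on $3k$ vertices has $\operatorname{mmw}=k$ and $\operatorname{sdim}=\operatorname{fdim}=3k-1$.*

*Proof.* Joining three binary trees with $k$ leaves each at one node gives a decomposition of width $k$. Every vertex set of a clique is a halfspace. So the image of a separating map consists of $3k$ points without a Radon partition, which requires dimension at least $3k-1$. Theorem 6 turns both inequalities into equalities. ∎

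Cliques have a large Radon number. In contrast, planar graphs have $r(G)\le8$, because $r(G)$ is at most twice the order of the largest clique minor [Duchet and Meyniel, 1983]. We show that they can still need a high dimension.

A *partial cube* is an unweighted graph whose vertices are subsets of a ground set, with $d(P,Q)=|P\triangle Q|$. The next lemma is the known fact that the cells of a pseudoline arrangement form a planar partial cube [see, e.g., Eppstein, 2006]. We include a short proof of the form we need.

**Lemma 9.** *Let $\pi_1,\dots,\pi_a$ be linear orders of an $N$-element set, such that each pair of elements changes its relative order at most once along the sequence. Then there is a planar partial cube with at most $1+N+\binom N2$ vertices that has every prefix of every $\pi_i$ as a vertex.*

*Proof.* If $\pi_i\ne\pi_{i+1}$, then two elements that are consecutive in $\pi_i$ appear reversed in $\pi_{i+1}$. By inserting intermediate orders, we can thus assume that each step swaps two consecutive elements and that no pair is swapped twice.

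Start with the path formed by the $N+1$ prefixes of $\pi_1$. Suppose a step swaps $\ell$ and $\ell'$, which follow the prefix $P$ in this order. We add the vertex $P'=P\cup\{\ell'\}$ and join it to $P$ and to $P\cup\{\ell,\ell'\}$. There are at most $\binom N2$ steps.

Draw each set at the height given by its size, and place $P'$ to the right of $P\cup\{\ell\}$. The prefixes of the current order always form the right boundary of the drawing, so no edges cross.

Each edge changes one element, so distances are at least the sizes of the symmetric differences. For the reverse inequality, let $Q$ be a vertex created before $P'$. Since $\ell$ preceded $\ell'$ in all earlier orders, we have $\ell'\notin Q$ or $\ell\in Q$. In particular, $Q\ne P'$. In the first case $P$ differs from $Q$ in one element fewer than $P'$ does, and in the second case $P\cup\{\ell,\ell'\}$ does. Induction gives $d(P',Q)=|P'\triangle Q|$. ∎

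**Theorem 10.** *For every integer $a\ge2$, there is an unweighted planar partial cube $G$ with at most $a^6$ vertices and $\operatorname{sdim}(G)>(a-8)/24$. Hence there are $n$-vertex planar partial cubes with $\operatorname{sdim}(G)=\Omega(n^{1/6})$.*

*Proof.* Let $\mathcal L$ be the set of the $a^3$ functions $\ell(x)=ux+v$ with $u\in[a]$ and $v\in[a^2]$, where $[a]=\{1,\dots,a\}$. They map $[a]$ into $[2a^2]$. Fix arbitrary signs $\chi:\mathcal L\times[a]\to\{-1,+1\}$. For $x\in[a]$, let $\pi_x$ order $\mathcal L$ by increasing value of $\ell(x)-\chi(\ell,x)/4$, breaking ties arbitrarily.

For $\ell\ne\ell'$, the integer $\ell(x)-\ell'(x)$ is either a non-zero constant or strictly monotone in $x$. Wherever it is non-zero, its sign decides the order of $\ell$ and $\ell'$ in $\pi_x$. So this order changes at most once, and Lemma 9 gives a planar partial cube $G_\chi$ with at most $a^6$ vertices.

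For each $\ell$, the set $H_\ell$ of vertices containing $\ell$ is a halfspace, because a shortest path changes each element at most once. For $(x,y)\in[a]\times[2a^2]$, the set
$$P_{x,y}=\{\ell\mid\ell(x)-\chi(\ell,x)/4<y\}$$
is a prefix of $\pi_x$ and hence a vertex. Moreover, $P_{x,\ell(x)}\in H_\ell$ holds exactly if $\chi(\ell,x)=+1$.

Let $m=\max_\chi\operatorname{sdim}(G_\chi)$. Introduce variables $p_{x,y}\in\mathbb R^m$, $\theta_\ell\in\mathbb R^m$ and $b_\ell\in\mathbb R$. These are $s=(3m+1)a^3$ real variables in total. Consider the $J=a^4$ quadratic polynomials
$$\langle\theta_\ell,p_{x,\ell(x)}\rangle+b_\ell,\qquad(\ell,x)\in\mathcal L\times[a].$$
A separating map of $G_\chi$ gives values of the variables at which these polynomials have the signs $\chi$. So all $2^J$ sign patterns occur.

By the theorem of Warren [1968], $J\ge s$ polynomials of degree at most two in $s$ variables have at most $(8eJ/s)^s$ sign patterns without zeros. If $J/s\ge8$, we would get $2^{J/s}\le8eJ/s$, which is false. Hence $a/(3m+1)<8$, that is, $m>(a-8)/24$.

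To obtain exactly $n$ vertices, take $a=\lfloor n^{1/6}\rfloor$ and attach leaves. The graph remains a planar partial cube, and each halfspace extends by giving every new leaf the label of its neighbour. ∎

Edge weights carry this example to every graph of large treewidth. We write $(G,w)$ when the weights vary.

**Lemma 11.** *If the unweighted connected graph $H$ is a minor of $G$, then $\operatorname{sdim}(G,w)\ge\operatorname{sdim}(H)$ for some weights $w:E\to\{1,n,n^2\}$.*

*Proof.* Since $G$ is connected, we can assume that the connected branch sets $B_u$, for $u\in V(H)$, partition $V$. Give weight $1$ to edges inside a branch set, weight $n$ to edges between $B_u$ and $B_v$ with $uv\in E(H)$, and weight $n^2$ to all other edges.

Let $x\in B_u$ and $y\in B_v$, and let $j\le n-1$ be the distance of $u$ and $v$ in $H$. Lifting a shortest path of $H$ gives an $x$-$y$-path of length less than $(j+1)n\le n^2$. So every shortest $x$-$y$-path has no edge of weight $n^2$ and at most $j$ edges of weight $n$. It therefore projects to a shortest $u$-$v$-path in $H$.

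It follows that the union of the branch sets over a halfspace of $H$ is a halfspace of $(G,w)$. Restricting a separating map of $(G,w)$ to one vertex per branch set gives a separating map of $H$. ∎

**Theorem 12.** *For every graph $G$, with the maxima taken over all positive edge weights,*
$$\Omega\big(\operatorname{tw}(G)^{1/55}\big)\le\max_w\operatorname{sdim}(G,w)\le\max_w\operatorname{fdim}(G,w)\le3\operatorname{tw}(G)+2 .$$
*Moreover, for the connected unweighted members of a minor-closed family, the following holds:*

- *if the family excludes a planar graph, then $\operatorname{sdim}$ and $\operatorname{fdim}$ are bounded, and*
- *otherwise, their maxima over the $n$-vertex members are $\Omega(n^{1/6})$.*

*Proof.* The upper bound is Theorem 6. For the lower bound we use two known results. Treewidth $g^9\operatorname{polylog}g$ forces the $g\times g$ grid as a minor [Chuzhoy and Tan, 2021]. Every planar graph on $N$ vertices is a minor of a grid of side length $O(N)$ [Robertson et al., 1994].

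Hence treewidth $a^{54}\operatorname{polylog}a$ forces the graph of Theorem 10 as a minor, and Lemma 11 gives the lower bound.

The same two results show that a minor-closed family excluding a planar graph has bounded treewidth, so Theorem 6 applies to it. Any other minor-closed family contains the graphs of Theorem 10. ∎

Table 1 collects the resulting bounds. For its first row, note that trees have maximum matching width one, and that the three leaves of a star cannot each be cut off on a line. For its last row, planar graphs have treewidth $O(\sqrt n)$.

*Table 1: Largest value of $\operatorname{sdim}$, and likewise of $\operatorname{fdim}$, in some families of weighted graphs.*

| graph family | lower bound | upper bound | lower bound witness (unweighted) |
|---|---|---|---|
| trees | $2$ | $2$ | star with three leaves |
| $\operatorname{mmw}\le k$ | $3k-1$ | $3k-1$ | clique on $3k$ vertices |
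| $\operatorname{tw}\le k$, for $k\ge2$ | $k$ | $3k+2$ | clique on $k+1$ vertices |
| planar, $n$ vertices | $\Omega(n^{1/6})$ | $O(\sqrt n)$ | partial cubes |

### 3.3 Computational aspects

The proof of Theorem 6 ranges over all families of vertex sets. They only affect how small $\tau$ has to be, so Algorithm 1 never computes a certificate.

> **Algorithm 1: Faithful embedding**
>
> **Input:** unweighted graph $G$, decomposition $T$ of width $k$
> **Output:** faithful map $\varphi:V\to\mathbb Q^{3k-1}$
>
> 1. Set $z:=(4n)^{-n-1}$.
> 2. Draw all $c_e$ independently and uniformly from $\{1+i/(4n^2)\mid i\in[4n^2]\}$ and compute $K$. Repeat until (K2) holds.
> 3. Compute bases of the spaces $F_L$, the maps (4), and a function $f^+\in F_o$ with $f^+\ge1$.
> 4. Compute $\psi$ by (5) with $\tau:=1/(4nB)$, where $B$ is defined below.
> 5. Return $\psi(x)/\langle\theta^+,\psi(x)\rangle$, omitting one coordinate in which $\theta^+$ is non-zero.

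**Proposition 13.** *Given an unweighted graph and a decomposition of width $k$, Algorithm 1 computes a faithful map into $\mathbb Q^{3k-1}$ in expected time polynomial in $n$.*

*Proof.* In Lemma 2 we can take $\gamma=1$ and $z_0=1/(4n)$, and then the chosen $z$ satisfies (2). The product of the minors needed for (K2) has degree at most $2n^2$. By the Schwartz–Zippel lemma, each draw succeeds with probability at least $1/2$. Testing (K2) and carrying out step 3 requires only bipartite matching and Gaussian elimination on rationals of polynomial length.

It remains to choose $B$. If $\bigcap_iI(X_i)=\emptyset$, then some $n$ or fewer of the sets $I(X_i)$ already have an empty intersection. So we only need certificates with $q\le n$. After scaling, such a certificate solves the linear system
$$f_i\in F_t,\qquad\sum_if_i=0,\qquad f_i(x)\ge1\ \text{ for }x\in X_i .$$
The encoding length of this system is bounded by a fixed polynomial in $n$, so it has a solution of polynomial encoding length.

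The polynomials of Lemma 5 for these solutions and for $f^+$ come from products of at most $n$ matrices with entries of polynomial length. Their coefficients are thus bounded in absolute value by some $B=2^{\operatorname{poly}(n)}$ that depends only on $n$. With $\tau=1/(4nB)$, the non-constant terms contribute at most $1/2$ in absolute value. Every such polynomial with constant term at least $1$ is therefore positive, which is all that Theorem 6 requires. ∎

### 3.4 Passive learning with a linear classifier

The embedding lets a standard support vector machine learn convex classes. The two classes do not have to cover the graph.

**Proposition 14.** *Let $A$ and $B$ be disjoint convex sets of a weighted graph $G$, labelled $1$ and $0$. Consider the hard-margin support vector machine on the embedding of Theorem 6, which does not depend on $A$ and $B$.*

1. *On any sample from $A\cup B$, it returns a consistent classifier that is determined by at most $3\operatorname{mmw}(G)$ of the examples.*
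2. *For any distribution on $A\cup B$, it reaches error at most $\varepsilon$ with probability at least $1-\delta$ from $O\big((\operatorname{tw}(G)+\log(1/\delta))/\varepsilon\big)$ independent examples.*

*Proof.* By the Fact, $\varphi(A)$ and $\varphi(B)$ are linearly separable in $\mathbb R^m$ with $m=3\operatorname{mmw}(G)-1$. On linearly separable data in $\mathbb R^m$, the hard-margin support vector machine is a stable compression scheme of size $m+1$ and has sample complexity $O((m+\log(1/\delta))/\varepsilon)$ [Bousquet et al., 2020]. ∎

The returned classifier need not be a geodesic halfspace.

## 4 Discussion

**Euclidean convexity.** Thiessen and Gärtner [2021] rule out embeddings that preserve convex hulls. A faithful map may lose the relation $v\in I(x,y)$, but it never creates an intersection that the graph lacks. In the language of discrete geometry, Theorem 6 says that the nerve of the convex sets of $G$ is $(3\operatorname{mmw}(G)-1)$-representable [Tancer, 2013].

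Radon and Helly type theorems for graphs with an excluded minor are known [Duchet and Meyniel, 1983, Holmsen et al., 2019]. For bounded treewidth, Theorem 6 derives such statements from an actual Euclidean representation. Theorem 10 shows that planar graphs have no such representation in bounded dimension. The case of trees is elementary, as one can place the vertices on a circle in depth-first order. We are not aware of an earlier bound that is independent of $n$ for arbitrary fixed treewidth.

**Sign rank.** Up to an additive one, $\operatorname{sdim}(G)$ is the sign rank of the class of halfspaces. Classes of bounded VC dimension can have polynomial sign rank [Ben-David et al., 2002, Alon et al., 2016]. Theorem 10 finds this gap within the halfspaces of unweighted planar graphs. The general upper bound of Alon et al. [2016] for $N\times N$ matrices of fixed VC dimension $D\geq 2$ is $O(N^{1-1/D})$, which grows with the matrix.

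Bhangale and Kopparty [2015] relate sign rank three to the stretchability of pseudolines. Gokhale et al. [2026] study the embedding dimension of a different relation, reachability in directed acyclic graphs of bounded treewidth.

**Origin of the techniques.** The kernel $K$ goes back to Katz [1953], and Chebotarev [2012] studied its shortest path limit. The equality of ranks in Lemma 2 is an instance of the nullity theorem [Fiedler and Markham, 1986]. Orienting the edges of a decomposition, as in Lemma 4, is a standard argument in graph minor theory. The maps (4) are modelled on the embedding of trees into the hyperbolic plane by Sarkar [2011], which also stretches every edge by a large amount.

Counting sign patterns to bound the dimension is due to Alon et al. [1985]. Perturbing the incidences of a grid of points and lines is a known device, used for example by Fox et al. [2024].

**Limitations.** We give no useful margin guarantee, since Algorithm 1 works with exponentially small numbers. A low dimension also does not imply a low query complexity: a star embeds in the plane, but in the worst case all of its leaves must be queried. The constant $3$ is optimal for the maximum matching width, while for the treewidth we only know that the best constant lies between $1$ and $3$. We do not claim that the exponents $1/6$ and $1/55$ are tight.

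## 5 Extensions

**Multi-class settings.** Suppose that any number of classes are convex and pairwise disjoint. By the Fact, each pair of them is linearly separable in the same embedding. The dimension needed for one-versus-one classification thus does not depend on the number of classes.

**Directed graphs.** For a strongly connected graph with positive arc weights, let $I(x,y)$ contain the shortest paths in both directions, as in Thiessen and Gärtner [2021]. If the underlying undirected graph has maximum matching width $k$, there is a faithful map into $\mathbb R^{6k-1}$.

To see this, use one variable $c_e$ per arc. The proof of Lemma 2 does not use symmetry. It gives (K1) for directed walks, and it shows that $\operatorname{rank}K[L,R]$ is the size of a maximum matching of arcs from $L$ to $R$.

Let $F_L$ be spanned by both $\mathbf 1_L\cdot K(\cdot,y)$ and $\mathbf 1_L\cdot K(y,\cdot)$ for $y\notin L$. Then $\dim F_L\le2k$, and (3) still holds. In Lemma 3, the first kind of function on $L$ and the second kind on $R$ make $\alpha_i^\top K[L,R]$ and $K[L,R]\beta_i$ independent of $i$. We take $S$ to be a minimum vertex cover of the arcs from $L$ to $R$. The rest of the proof is unchanged, with $6k$ in place of $3k$.

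## 6 Conclusion

On graphs of bounded treewidth, one embedding of bounded dimension reproduces all intersections and separations of geodesically convex sets. Such embeddings exist under all edge weights only if the treewidth is bounded, and a bounded Radon number does not suffice even for unweighted planar graphs. The optimal constant for the treewidth and the exact exponent for planar graphs remain open.
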